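\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
{\bf\Large A short proof of the Attouch--Maing\'e theorem on damped second-order equations with potential and cocoercive terms}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} {\small
Let $\phi$ be a smooth convex function and $A$ a $\lambda$-cocoercive operator on a real Hilbert space. Attouch and Maing\'e showed that, if $\lambda\gamma^2>1$ and equilibria exist, every solution of
$$\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))+A(u(t))=0$$
converges weakly to an equilibrium. We derive their theorem, with all its conclusions, from two elementary inequalities $\dot E\le -cD$ and $\dot D\le CD$ between nonnegative functions. The proof needs no second-order differential inequality, no Barb\u{a}lat-type lemma and no theory of maximal monotone operators. The same function $E$ gives weak convergence in the limiting case $\lambda\gamma^2=1$. It also gives a short proof of strong convergence under Tikhonov regularization, where the coefficient need not be monotone or differentiable.}

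\section{\large Introduction}

Let $\Hs$ be a real Hilbert space with scalar product $\la\cdot,\cdot\ra$ and norm $|\cdot|$, and let $\gamma>0$. This paper concerns the long-time behavior of the solutions of
\begin{equation}\label{eq}
\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))+A(u(t))=0,
\end{equation}
in which two forces act:
\begin{itemize}
\item a potential one, given by a convex differentiable function $\phi:\Hs\to\R$;
\item a non-potential one, given by a $\lambda$-cocoercive operator $A:\Hs\to\Hs$. This means that $\lambda>0$ and
\begin{equation}\label{coco}
\la Av-Aw,v-w\ra\ge\lambda|Av-Aw|^2\qquad\forall v,w\in\Hs .
\end{equation}
\end{itemize}
We write $S=(\nabla\phi+A)^{-1}(0)$ for the set of equilibria. The paper has two parts.

\smallskip
1. In section 2 we prove the main theorem of Attouch and Maing\'e \cite[Theorem 2.1]{AM}: if $S\ne\emptyset$ and $\lambda\gamma^2>1$, every trajectory converges weakly to a point of $S$. It contains two earlier results:
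\begin{itemize}
\item the theorem of Alvarez \cite{Al} on the heavy ball with friction ($A=0$);
\item the theorem of Alvarez and Attouch \cite{AA} on nonexpansive maps $T$ (here $\phi=0$, $A=I-T$ and $\gamma>\sqrt2$).
\end{itemize}
The shortest earlier argument known to us is that of Bo\c t and Csetnek \cite[Theorem 6]{BC}. It allows time-dependent coefficients but treats a cocoercive operator alone, and $\nabla\phi+A$ need not be cocoercive.

Our proof follows the position $u$ together with the extrapolated position $y=u+(2/\gamma)\dot u$. Their squared distances to an equilibrium, plus a potential term, form a nonnegative energy $E$. Its dissipation controls a single function $D$, which collects everything that has to tend to zero and which bounds its own derivative from above. Hence $D\to0$, and the theorem follows.

Several ingredients come from earlier work.
\begin{itemize}
\item The tilted potential $F$ below appears in \cite[Lemma 2.1]{AM}, and $E$ is the Liapunov function of \cite{AM} with one coefficient changed (see section 2.2).
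\item Energies made of squares are customary for vanishing damping \cite{SBC}. They are combined with cocoercivity and a discriminant test by Bo\c t and Hulett \cite{BH}, and by Adly, Attouch and Vo \cite{AAV} for a system with Newton-like damping.
\item The bound on the derivative of $|Au-Ap|^2$ is used by Abbas and Attouch \cite{AbA} and in \cite{BC}. The former also show that $F$ is integrable along a first-order dynamic. The latter read the limit of $|u(t)-p|$ from their Liapunov function, as we do.
\item The argument for uniqueness of the weak cluster point is Opial's \cite{Op}.
\end{itemize}
What we contribute is the closed pair of inequalities for $E$ and $D$, which replaces the lemmas and successive estimates of \cite{AM}. We also treat the case $\lambda\gamma^2=1$, which the hypotheses of \cite{AM,BC} exclude.

\smallskip
2. In section 3 we add a slowly vanishing Tikhonov term to (\ref{eq}). Strong convergence for this system is the second theorem of \cite{AM}; the potential case goes back to Attouch and Czarnecki \cite{AC}. We obtain it from the same $E$ and $D$, under weaker hypotheses.

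\section{\large Convergence of the trajectories}

\subsection{The weak convergence theorem}

The assumptions are those of \cite{AM}:
\begin{itemize}
\item[(H1)] $\phi:\Hs\to\R$ is convex and differentiable, and $\nabla\phi$ is Lipschitz continuous on bounded sets;
\item[(H2)] $A:\Hs\to\Hs$ is $\lambda$-cocoercive.
\end{itemize}
(Maximal monotonicity of $A$, also listed in \cite{AM}, is automatic.) By (\ref{coco}), $A$ is $(1/\lambda)$-Lipschitz. Thus (\ref{eq}) is a first-order system for $(u,\dot u)$ whose vector field is Lipschitz on bounded sets. By the Cauchy--Lipschitz theorem, given initial data determine a unique maximal $C^2$ solution. This solution is global provided $(u,\dot u)$ stays bounded on bounded time intervals.

\begin{theorem}[Attouch--Maing\'e]\label{main}
Assume {\rm (H1), (H2)}, $S\neq\emptyset$ and $\lambda\gamma^2>1$. For all $u_0,v_0\in\Hs$, equation (\ref{eq}) has a unique solution $u\in C^2([0,+\infty);\Hs)$ with $u(0)=u_0$ and $\dot u(0)=v_0$. As $t\to+\infty$:
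\begin{itemize}
\item[i1)] $u(t)$ converges weakly to a point of $S$;
\item[i2)] $|\dot u(t)|\to0$, and $\dot u\in L^2(0,+\infty;\Hs)$;
\item[i3)] $\ddot u+\nabla\phi(u)+Ap\in L^2(0,+\infty;\Hs)$ for each $p\in S$;
\item[i4)] $|u(t)-p|$ converges for each $p\in S$.
\end{itemize}
\end{theorem}

Fix any $p\in S$, and shift the two forces so that each vanishes at $p$:
$$F(x)=\phi(x)-\phi(p)-\la\nabla\phi(p),x-p\ra,\qquad Bx=Ax-Ap .$$
Since $p\in S$, we have $\nabla F+B=\nabla\phi+A$. Convexity and cocoercivity give
\begin{equation}\label{basic}
0\le F(x)\le\la\nabla F(x),x-p\ra,\qquad \lambda|Bx|^2\le\la Bx,x-p\ra .
\end{equation}
Along the maximal solution $u$, put $\tau=2/\gamma$, $y=u+\tau\dot u$ and
\begin{equation}\label{ED}
\begin{aligned}
E&=\tfrac12|u-p|^2+\tfrac12|y-p|^2+\tau^2F(u),\\
D&=F(u)+\tfrac12|\dot u|^2+\tfrac12|Bu|^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{key}
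Under the assumptions of Theorem \ref{main}, $E$ is $C^1$, $D$ is locally Lipschitz, and there are constants $c,C>0$ such that
$$\dot E\le-cD,\qquad\qquad \dot D\le CD\quad\text{a.e.}$$
\end{lemma}

\begin{proof}
Equation (\ref{eq}) reads $\dot y=-\dot u-\tau(\nabla F(u)+Bu)$. Hence, by (\ref{basic}),
\begin{align}
\dot E&=\la u-y,\dot u\ra-\tau\la\nabla F(u)+Bu,\,u-p+\tau\dot u\ra+\tau^2\la\nabla F(u),\dot u\ra\notag\\
&\le-\tau\bigl(F(u)+|\dot u|^2+\tau\la Bu,\dot u\ra+\lambda|Bu|^2\bigr).\label{dE}
\end{align}
The quadratic form in $(\dot u,Bu)$ is positive definite when $\tau^2<4\lambda$, which is the condition $\lambda\gamma^2>1$. This gives the first inequality.

Since $B$ is $(1/\lambda)$-Lipschitz, the real function $|Bu|$ is locally Lipschitz, with derivative at most $|\dot u|/\lambda$ a.e. Using $\nabla F(u)+\ddot u=-\gamma\dot u-Bu$, we get a.e.
\[
\dot D\le\la-\gamma\dot u-Bu,\dot u\ra+\tfrac1\lambda|Bu||\dot u|
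\le\bigl(1+\tfrac1\lambda\bigr)|Bu||\dot u|\le\bigl(1+\tfrac1\lambda\bigr)D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{key}, the nonnegative functions $E$ and $CE+cD$ are nonincreasing. In particular $u$ and $y$ are bounded, hence so is $\dot u$, and the solution is global. Both functions have limits at infinity, so $D$ has one too. Since $c\int_0^{+\infty}D\le E(0)$, we conclude that
$$D\in L^1(0,+\infty)\qquad\text{and}\qquad D(t)\to0 .$$
This gives i2). It gives i3) because $\ddot u+\nabla\phi(u)+Ap=-\gamma\dot u-Bu$. It gives i4) because $E$ converges and
$$E-|u-p|^2=\tau\la u-p,\dot u\ra+\tau^2\bigl(\tfrac12|\dot u|^2+F(u)\bigr)\to0 .$$
As $p$ was arbitrary, i3) and i4) hold at every point of $S$.

For i1), observe that
\begin{equation}\label{closed}
x_n\rightharpoonup q,\quad F(x_n)\to0,\quad |Bx_n|\to0\qquad\Longrightarrow\qquad q\in S .
\end{equation}
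Indeed, $F$ is convex and continuous, hence weakly lower semicontinuous. So $F(q)=0=\min F$, and $\nabla F(q)=0$. Moreover $\lambda|Bx_n-Bq|^2\le\la Bx_n-Bq,x_n-q\ra\to0$, so $Bq=0$.

Since $D\to0$, all weak sequential cluster points of $u(t)$ as $t\to+\infty$ lie in $S$. Let $q,q'$ be two of them. By i4), $|u(t)-q'|^2-|u(t)-q|^2$ converges, and therefore so does $\la u(t),q-q'\ra$. Its limit equals both $\la q,q-q'\ra$ and $\la q',q-q'\ra$, whence $q=q'$. The bounded trajectory thus has a single weak cluster point, and converges weakly to it.
\end{proof}

\subsection{Comparison with the earlier proofs}

Let $h=\frac12|u-p|^2$ and $\Gamma_\mu=\dot h+\gamma h+\mu\gamma\,(|\dot u|^2+2F(u))$. Up to an additive constant, the Liapunov function of \cite{AM} is $\Gamma_\mu$ with $\mu=\lambda$. For constant coefficients and $F=0$, so is that of \cite{BC}. Our $E$ is $\tau\Gamma_\mu$ with $\mu=1/\gamma^2$. The savings come from three points.

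a) The form (\ref{ED}) bounds $u$ and $\dot u$ at once. In \cite{AM,BC} one first integrates a differential inequality to bound $u$, and then uses a quadratic inequality to bound $\dot u$. Only then do the integral estimates follow.

b) The term $F(u)$ is kept in the dissipation. Once $F(u)\to0$, lower semicontinuity identifies the cluster points, and the convergence of $E$ is that of $|u-p|^2$. In \cite{AM} the potential term is dropped at this stage, and a second integration recovers $\la\nabla F(u),u-p\ra$. Lemmas 2.1 and 2.2 there then identify the cluster points, and i4) comes from Alvarez's lemma on $\ddot h+\gamma\dot h\le g$ (Lemma 2.3 there).

c) The inequality $\dot D\le CD$ gives $D\to0$ by monotonicity, with no regularity estimate on $\ddot u$ or $\nabla\phi(u)$. In \cite{AM} one shows that $\ddot u$ is bounded and Lipschitz, and applies Barb\u{a}lat's lemma three times; \cite{BC} applies a related lemma twice. In the proof above, the Lipschitz property of $\nabla\phi$ serves only to solve the Cauchy problem.

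\subsection{The limiting case $\lambda\gamma^2=1$}

Convergence can fail when $\lambda\gamma^2<1$; see \cite[section 2.4]{AM}. At the threshold, the quadratic form in (\ref{dE}) is a perfect square, and this is enough. Here, and only here, we use Barb\u{a}lat's lemma: an integrable, uniformly continuous real function on $[0,+\infty)$ tends to zero.

\begin{proposition}\label{crit}
Assume {\rm (H1), (H2)}, $S\ne\emptyset$ and $\lambda\gamma^2=1$. Then all the conclusions of Theorem \ref{main} hold, except possibly $\dot u\in L^2(0,+\infty;\Hs)$.
\end{proposition}

\begin{proof}
Put $r=\gamma\dot u+Bu=-\ddot u-\nabla F(u)$. Then (\ref{dE}) reads
$$\dot E\le-\tau\bigl(F(u)+\lambda|r|^2\bigr).$$
So the solution is global, $E$ converges, and $F(u)+\lambda|r|^2$ is integrable, which gives i3). The functions $u$ and $\dot u$ are bounded, and by (\ref{eq}) so is $\ddot u$. Hence $F(u)+\lambda|r|^2$ is Lipschitz, and it tends to zero.

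Let $L\ge1$ be a Lipschitz constant of $\nabla F$ on a ball containing all the points $u(t)$ and $u(t)-\nabla F(u(t))$. Then
$$0\le F\bigl(u-\tfrac1L\nabla F(u)\bigr)\le F(u)-\tfrac1{2L}|\nabla F(u)|^2 .$$
Thus $\nabla F(u)\to0$, and so $\ddot u\to0$. For every $T>0$, Taylor's formula on $[t,t+T]$ gives
$$|\dot u(t)|\le\frac2T\sup_{s\ge0}|u(s)|+\frac T2\sup_{s\ge t}|\ddot u(s)| .$$
Letting $t\to+\infty$ and then $T\to+\infty$, we get $\dot u\to0$. Hence $Bu=r-\gamma\dot u\to0$ and $D\to0$. Now i4) and i1) follow as in Theorem \ref{main}.
\end{proof}

For example, $I-T$ is $\frac12$-cocoercive when $T$ is nonexpansive. So the weak convergence proved in \cite{AA} for $\gamma>\sqrt2$ persists for $\gamma=\sqrt2$.

\section{\large Strong convergence under Tikhonov regularization}

We now consider
\begin{equation}\label{tik}
\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))+A(u(t))+\eps(t)G(u(t))=0
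\end{equation}
under two further assumptions:
\begin{itemize}
\item[(H3)] $\eps:[0,+\infty)\to(0,+\infty)$ is continuous, tends to zero at infinity, and satisfies $\int_0^{+\infty}\eps=+\infty$;
\item[(H4)] $G:\Hs\to\Hs$ is $\delta$-Lipschitz, and $\la Gv-Gw,v-w\ra\ge\eta|v-w|^2$ for all $v,w\in\Hs$, with $\delta,\eta>0$.
\end{itemize}
In \cite[Theorem 3.1]{AM}, $\eps$ is moreover $C^1$ and decreasing, and $G$ is a gradient.

Suppose $S\neq\emptyset$. As the zero set of a continuous monotone operator defined on all of $\Hs$, $S$ is closed and convex \cite{Br}; let $P_S$ be the projection onto it. For small $s>0$, the map $P_S(I-sG)$ is a strict contraction. Its fixed point is the unique $u_*\in S$ such that
\begin{equation}\label{vi}
\la Gu_*,q-u_*\ra\ge0\qquad\forall q\in S .
\end{equation}

\begin{theorem}\label{strong}
Assume {\rm (H1)--(H4)}, $S\ne\emptyset$ and $\lambda\gamma^2>1$. For all initial data, (\ref{tik}) has a unique solution $u\in C^2([0,+\infty);\Hs)$, and $u(t)\to u_*$ strongly as $t\to+\infty$.
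\end{theorem}

As in \cite{AM}, the idea is to examine the times at which the energy does not decrease enough. Here no preliminary bound on the whole trajectory and no case distinction are needed.

\begin{proof}
Take $p=u_*$, and define $y$, $E$ and $D$ as before along the maximal solution of (\ref{tik}). The derivative $\dot y$ gains the term $-\tau\eps Gu$, so the computation (\ref{dE}) gives
\begin{equation}\label{dE2}
\dot E\le-cD-\tau\eps\la Gu,y-p\ra .
\end{equation}
Since $\eps$ is bounded and $G$ is Lipschitz, $\dot E$ is at most a constant times $1+E$. Hence the solution is global.

By (H4) and Young's inequality,
$$\la Gu-Gp,y-p\ra\ge\eta|u-p|^2-\tau\delta|u-p||\dot u|\ge\frac\eta2|u-p|^2-\frac{\tau^2\delta^2}{\eta}D .$$
Also $E\le\frac32|u-p|^2+2\tau^2D$. With $a=\tau\eta/6$ and $K=\tau^3(\delta^2/\eta+2\eta/3)$, inequality (\ref{dE2}) therefore yields
\begin{equation}\label{dE3}
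\frac{\dot E}{\eps}+2aE+\Bigl(\frac c\eps-K\Bigr)D\le-\tau\la Gp,y-p\ra .
\end{equation}

Fix $\rho>0$. We claim that, for some $T$,
\begin{equation}\label{claim}
t\ge T\ \text{ and }\ E(t)\ge\rho\qquad\Longrightarrow\qquad\dot E(t)\le-a\rho\,\eps(t).
\end{equation}
Otherwise there are times $t_n\to+\infty$ at which $E\ge\rho$ and $\dot E/\eps>-a\rho\ge-aE$. At these times, (\ref{dE3}) gives
\begin{equation}\label{bad}
aE+\Bigl(\frac c\eps-K\Bigr)D\le-\tau\la Gp,y-p\ra\le\tau|Gp|\sqrt{2E}.
\end{equation}
Since $c/\eps(t_n)\to+\infty$, it follows that $E(t_n)$ is bounded and $D(t_n)\to0$. Along a subsequence, $u(t_n)$ and $y(t_n)$ then have a common weak limit $q$, which lies in $S$ by (\ref{closed}). Passing to the limit in (\ref{bad}) gives $a\rho\le-\tau\la Gp,q-p\ra$. This contradicts (\ref{vi}) and proves the claim.

Since $\int_T^{+\infty}\eps=+\infty$, (\ref{claim}) forces $E$ below $\rho$ at some time after $T$. It cannot come back to $\rho$, because at a first return we would have $\dot E\ge0$. As $\rho$ is arbitrary, $E(t)\to0$, and so $|u(t)-u_*|\to0$.
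\end{proof}

\end{document}
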